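# On the Approximability of Stackelberg Matroid Pricing with Limited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg pricing, a *leader* prices some items of a market, the other items have fixed costs, and each *follower* buys a cheapest feasible set. Böhnlein and Schaudt studied followers who buy a matroid basis. They asked what happens if supply is limited and the followers buy in a fixed order.

We classify the approximability of this problem by the followers' feasible sets. Throughout, the order is known, prices are nonnegative and posted once, followers are optimistic, and both kinds of items can sell out. Let $N$ be the number of priceable items times the number of followers.

Consider a class of matroids whose largest cocircuit has $\kappa+1$ elements. If $\kappa\le1$, the problem is solvable in polynomial time. For every fixed $\kappa\ge2$, the best polynomial-time ratio is $\Theta(\log N/\log^{(\kappa)}N)$ unless P = NP, where $\log^{(\kappa)}$ is the $\kappa$-fold iterated logarithm. For partition, laminar, graphic and general matroids it is $\Theta(\log N)$.

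If the class contains a single family whose minimal sets are not the bases of a matroid, then approximation within $2^{N^a}$ is NP-hard for every constant $a$.

**Keywords:** Algorithmic pricing · Stackelberg games · Limited supply · Matroids · Hardness of approximation

## 1 Introduction

A *Stackelberg pricing problem* describes a seller, the *leader*, who knows what her competitors charge and posts prices for her own items. Each customer, or *follower*, then solves a combinatorial optimization problem to decide what to buy. The leader wants to collect as much revenue as possible. The followers buy paths in the toll-setting model of Labbé et al. [16], and spanning trees in the model of Cardinal et al. [8].

A central question is how the followers' problem determines the complexity of the leader's problem. Böhnlein and Schaudt [5] studied it for matroids with unlimited supply. With many followers, they showed that pricing is polynomial for uniform matroids and NP-hard for partition and laminar matroids. They proposed limited supply, with followers served in a fixed order, as the next case, and expected it to be harder.

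Limited supply creates a new effect. A follower who buys from the leader leaves a competitor's item on the shelf. A later follower may take that item and leave another one behind. In this way a cheap sale can destroy an expensive sale much later in the queue.

**Our Results.** We fix a class of set families and let each follower be a copy of a member of the class, placed on an arbitrary subset of the items. The leader knows the order of the followers and posts nonnegative prices once. The followers are optimistic, and items of both the leader and her competitors may be scarce. We let $N$ be the number of priceable items times the number of followers.

For matroids, the approximability is governed by the size $\kappa+1$ of the largest cocircuit. The problem is polynomial for $\kappa\le 1$. For every fixed $\kappa\ge2$, we give an algorithm with ratio $O(\log N/\log^{(\kappa)}N)$ and prove that this is optimal up to a constant factor, unless P = NP. So there are infinitely many different approximation thresholds, one for each cocircuit size.

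For general matroids, a single price gives ratio $O(\log N)$. This is optimal for every class in which large cocircuits can be constructed efficiently. Outside matroids, even exponential ratios are NP-hard to achieve.

**Table 1.** Best polynomial-time ratios with limited supply and a fixed order, assuming P ≠ NP. The lower bound in the third row assumes that large cocircuits can be constructed efficiently.

| Class of followers | Ratio | Example |
|---|---|---|
| Matroids, cocircuits of size at most 2 | exact | spanning trees of a triangle |
| Matroids, largest cocircuit of size $\kappa+1\ge3$ | $\Theta(\log N/\log^{(\kappa)}N)$ | spanning trees of $K_4$, where $\kappa=3$ |
| Matroids, unbounded cocircuits | $\Theta(\log N)$ | partition and laminar matroids |
| Some member is not a matroid | none within $2^{N^a}$, for any constant $a$ | $s$–$t$ paths in a triangle |

The hierarchy is caused by scarcity on the competitors' side. If their items are unlimited, we obtain the constant ratio $3\kappa$. This confirms the expectation of [5] for every fixed $\kappa\ge2$.

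Table 1 collects the results. Section 2 defines the model, and Sects. 3 and 4 give the algorithms. Section 5 proves the matching lower bounds, and Sect. 6 treats non-matroids. Section 7 lists open questions.

**Related Work.** With unlimited supply, a single price gives a logarithmic ratio. This was shown by Cardinal et al. [8] for spanning trees, and by Balcan et al. [3] and Briest et al. [7] for arbitrary followers. See also Berbeglia and Joret [4] for matroids. For customers who each want at most $k$ items, Balcan and Blum [2] obtain ratio $O(k)$ by random sampling, a step that we reuse. Chalermsook et al. [10] prove a nearly matching lower bound.

Balcan et al. [3] and Chakraborty et al. [9] study buyers who arrive sequentially when the seller's own items are scarce. There are no competitors who can sell out in their models. Jungnitsch et al. [15] consider Stackelberg max closure with one copy of each item. They show that it is polynomial for two followers and NP-hard for three. We are not aware of earlier approximation bounds for matroid followers with scarce fixed-cost items.

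Our main reduction uses geometrically growing prices and shrinking populations, as in [6, 10], and expander walks [1]. Its way of computing with greedy buyers resembles the link between greedy matchings and comparator circuits [17]. Matroids are also known to be the boundary of good behavior in resource buying games [12] and for the Braess paradox [11].

## 2 Preliminaries

Logarithms have base 2. We write $\log^{(\kappa)}$ for the $\kappa$-fold iterate of $y\mapsto\max\{1,\log y\}$.

**Stackelberg Pricing with Limited Supply.** The set of items is $E=E_f\,\dot\cup\,E_p$. The *fixed-cost* items $E_f$ have rational costs $c(e)\ge0$, and there are $n$ *priceable* items $E_p$. Every item has a supply $b(e)\in\{0,1,2,\dots\}\cup\{\infty\}$. The leader chooses prices $p:E_p\to[0,\infty]$, where $\infty$ means that the item is not *offered*. The *weight* of an item is its cost or its price.

There are $\ell$ followers, and we set $N=n\ell$. Follower $i$ has a family $\mathcal S_i$ of *feasible* subsets of some set $E_i\subseteq E$. As weights are nonnegative, we keep only minimal feasible sets. Thus $\mathcal S_i$ is a *clutter*: no member contains another. To keep the revenue bounded, each follower must have a *fallback*, which is a feasible set of fixed-cost items with unlimited supply.

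The followers arrive in the order $1,\dots,\ell$. The *stock* of an item is its number of unsold copies, and the item is *available* while its stock is positive. Each follower buys one copy of every item in a minimum-weight feasible set of available items. As in [5], he is optimistic: among these sets he prefers those that pay the leader most. He breaks remaining ties by minimizing $\sum_e2^{\operatorname{ind}(e)}$, for a fixed numbering $\operatorname{ind}$ of $E$. We write $\operatorname{rev}(p)$ for the total payment to the leader, and $\operatorname{rev}^*=\sup_p\operatorname{rev}(p)$.

> LIMITED STACKELBERG PRICING
>
> **Input:** Items $E_f\,\dot\cup\,E_p$, costs $c$, supplies $b$, and a sequence of clutters $\mathcal S_1,\dots,\mathcal S_\ell$.
>
> **Objective:** Choose $p$ so that $\operatorname{rev}(p)$ is as large as possible.

**Matroids.** We follow the terminology of [18]. A *cocircuit* is the complement of a hyperplane, that is, of a maximal non-spanning set. Every cocircuit meets every basis. In a graph, the cocircuits are the minimal edge cuts.

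If a set $Z$ does not span $x$, then some cocircuit contains $x$ and avoids $Z$. To find one, extend $Z$ greedily to a maximal set that does not span $x$, and take the complement.

**Matroid Followers.** Until Sect. 6, $\mathcal S_i$ is the set of bases of a matroid $M_i$, and items outside $E_i$ are treated as loops. Our algorithms need only independence oracles.

Order the items by increasing weight, then by decreasing payment to the leader, then by number. In particular, an item with a positive price precedes the fixed-cost items of the same weight. By the greedy algorithm, a follower buys an available item exactly if the available items before it do not span it. Hence *he always buys the first available item of a cocircuit*.

The *reference run* is the process in which no priceable item is offered. Let $A_i$ be the set of fixed-cost items available to follower $i$ in this run. For $t>0$, put
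$$Z_i(t)=\{e\in A_i: c(e)<t\}.$$

**Lemma 2.1.** *For every price function $p$ and every follower $i$:*

1. *All items of $A_i$ are available to $i$.*
2. *If all prices are at least $\beta$, then every fixed-cost item of cost less than $\beta$ that is available to $i$ lies in $A_i$.*
3. *For $t>0$, the priceable items that $i$ buys at price at least $t$ are independent in the contraction $M_i/Z_i(t)$.*

*Proof.* We show by induction that the stock of each fixed-cost item under $p$ is always at least its stock in the reference run. Suppose that $i$ buys $e\in E_f$ under $p$. If $e\notin A_i$, its reference stock is zero, so the inequality persists. If $e\in A_i$, then $e$ is not spanned by the available items before it under $p$. By induction, these include the items of $A_i$ before $e$. So $i$ also buys $e$ in the reference run. This proves 1.

For 2, the items of cost less than $\beta$ form the same initial segment of the order in both runs. Purchases from this segment depend only on the stocks within it, so these stocks agree at all times.

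For 3, all items of $Z_i(t)$ are available by 1, and they precede the items of price at least $t$. The claim follows from the greedy rule. □

## 3 General Matroid

We first show that a single price retains a logarithmic guarantee. Let $s(t)$ be the number of copies that the leader sells if all her prices equal $t$.

**Lemma 3.1.** *Let $t>0$. Under any price function $p$, the leader sells at most $2s(t)$ copies at price at least $t$.*

*Proof.* Let $O$ be the set of priceable items that are sold out at the end of the run with constant price $t$. Their total supply is at most $s(t)$, so $p$ sells at most $s(t)$ copies of them.

Let $P_i$ be the set of priceable items outside $O$ that $i$ buys under $p$ at price at least $t$. By Lemma 2.1, $P_i$ is independent in $M_i/Z_i(t)$. Under the constant price, the same lemma shows that the items cheaper than $t$ available to $i$ are exactly $Z_i(t)$. So he buys a largest set of available priceable items that is independent in $M_i/Z_i(t)$. All of $P_i$ is available to him. Hence $\sum_i|P_i|\le s(t)$. □

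**Theorem 3.1.** *For matroid followers,* LIMITED STACKELBERG PRICING *can be approximated within $2(1+\ln N)$ in polynomial time.*

*Proof.* Raising a positive constant price to the next cost value does not change the order of the items. A price above all costs sells nothing. So we can find $\mu=\max_t t\,s(t)$ by trying all costs.

Let $\pi_1\ge\dots\ge\pi_q$ be the positive prices of the copies sold under some $p$, where $q\le N$. Lemma 3.1 gives $h\le2s(\pi_h)$, and so $\pi_h\le2\mu/h$. Summing over $h$ proves the claim. □

## 4 Matroid with Small Cocircuits

In this section, all cocircuits have at most $\kappa+1$ elements, where $\kappa\ge1$. We start from the revenue that each item could earn alone. For $x\in E_p$ and $t>0$, let
$$D_x(t)=\min\bigl\{b(x),\ |\{i: Z_i(t)\text{ does not span }x\text{ in }M_i\}|\bigr\}.$$
Items for which $D_x$ is identically zero will not be offered. For the others, $tD_x(t)$ is maximized at some positive cost value $t_x$. Put $\Phi=\sum_x t_xD_x(t_x)$.

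**Lemma 4.1.** $\operatorname{rev}^*\le\Phi$.

*Proof.* By part 3 of Lemma 2.1, an item $x$ of price $t>0$ is sold at most $D_x(t)$ times. □

For each $x$, select $D_x(t_x)$ followers $i$ for whom $Z_i(t_x)$ does not span $x$. We call each such pair $(x,i)$ a *target* of *value* $t_x$. The targets have total value $\Phi$.

For each target, fix a cocircuit $C$ of $M_i$ that contains $x$ and avoids $Z_i(t_x)$. It contains an item $f$ of the fallback of $i$. Since $f\in A_i$, we have $c(f)\ge t_x$.

**Definition 4.1.** The *rivals* of the target $(x,i)$ are the at most $\kappa-1$ items of $C\setminus\{x,f\}$. A price function $p$ *secures* the target if $0<p(x)\le t_x$, no priceable rival is offered, and there is a number $\beta$ such that all prices are at least $\beta$ and no fixed-cost rival has its cost in $[\beta,p(x))$.

**Lemma 4.2.** *The revenue of $p$ is at least the sum of $p(x)$ over all secured targets $(x,i)$.*

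*Proof.* Let $(x,i)$ be secured, and suppose that some item $e\in C$ available to $i$ precedes $x$. No priceable rival is offered, so $e$ has a fixed cost $c(e)<p(x)\le t_x$. Thus $e\ne f$, so $e$ is a rival, and therefore $c(e)<\beta$. Lemma 2.1 gives $e\in A_i$. Then $e\in Z_i(t_x)$, contrary to the choice of $C$.

So $i$ buys $x$ unless $x$ is sold out. If $x$ sells out, it is sold $b(x)\ge D_x(t_x)$ times. In both cases, the number of sales of $x$ is at least the number of its secured targets. □

We remove priceable rivals by sampling, as in [2]. A target $(x,i)$ is *clean* for $X\subseteq E_p$ if $X$ contains $x$ and none of the target's rivals.

**Lemma 4.3.** *Given targets of total value $V$, we can find in polynomial time a set $X$ for which the clean ones have total value at least $V/(3\kappa)$.*

*Proof.* Put each item that occurs in one of the given pairs into $X$ independently with probability $1/\kappa$. A target is clean with probability at least $\frac1\kappa(1-\frac1\kappa)^{\kappa-1}\ge\frac1{3\kappa}$. The method of conditional expectations makes the choice deterministic. □

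A fixed-cost rival can be handled in two ways. If its cost is close to $t_x$, the leader can undercut it. If its cost is far below $t_x$, she can keep all her prices above it, so that it sells out as in the reference run. We try $\kappa$ meanings of "close" and "far", and each rival spoils at most one of them.

Let $L_1$ be the smallest power of two greater than $\log(2N)$. Let $L_{r+1}$ be the largest power of two that is at most $\max\{1,\frac12\log L_r\}$. Then $L_{r+1}$ divides $L_r$, and
$$L_{r+1}\le\sqrt{L_r},\qquad 2^{L_{r+1}}\le2\sqrt{L_r}.\tag{1}$$

**Lemma 4.4.** *Prices with revenue at least $\Phi L_\kappa/(12\kappa^2L_1)$ can be found in polynomial time.*

*Proof.* We may assume $\Phi>0$. Scale the costs so that $\max_xt_x=2N$. Then $\Phi\ge2N$. There are at most $N$ targets, so dropping the items with $t_x<1$ loses value at most $\Phi/2$. By Lemma 4.3, we obtain a set $X$ of remaining items whose clean targets have value at least $\Phi/(6\kappa)$.

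For $x\in X$ and $r\in[\kappa]$, let $\beta_r(x)$ be $t_x$ rounded down to a power of $2^{L_r}$. Put $\beta_{\kappa+1}(x)=t_x$. Then
$$\beta_1(x)\le\beta_2(x)\le\dots\le\beta_{\kappa+1}(x).$$
Since $1\le t_x<2^{L_1}$, the function $\beta_r$ takes at most $L_1/L_r$ values. For each such value $\beta$, let $p_{r,\beta}$ offer exactly the items $x\in X$ with $\beta_r(x)=\beta$, each at price $\beta_{r+1}(x)$. We output the best of these price functions, over all $r$ and $\beta$.

Consider a clean target $(x,i)$. The $\kappa$ intervals $[\beta_r(x),\beta_{r+1}(x))$ are disjoint, and there are at most $\kappa-1$ rivals. So for some $r$, the $r$-th interval contains no cost of a rival. Then $p_{r,\beta_r(x)}$ secures the target.

Averaging over $r$ and then over $\beta$, we find that some $p_{r,\beta}$ secures targets of value at least
$$\frac{\Phi}{6\kappa^2}\cdot\frac{L_r}{L_1}.$$
If $r=\kappa$, each offered item has price $t_x$, and Lemma 4.2 finishes the proof. If $r<\kappa$, each offered item has price at least $t_x/(2\sqrt{L_r})$ by (1). The revenue is then at least $\Phi\sqrt{L_r}/(12\kappa^2L_1)$, and $\sqrt{L_r}\ge L_{r+1}\ge L_\kappa$. □

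**Theorem 4.1.** *Fix $\kappa\ge1$, and let all followers be matroids whose cocircuits have at most $\kappa+1$ elements. Then, in polynomial time,* LIMITED STACKELBERG PRICING *can be*

1. *solved exactly if $\kappa=1$;*
2. *approximated within $O(\log N/\log^{(\kappa)}N)$;*
3. *approximated within $3\kappa$ if all fixed-cost items have unlimited supply.*

*Proof.* We compare with $\Phi$, using Lemma 4.1. If $\kappa=1$, there are no rivals, and the prices $t_x$ secure all targets. Part 2 follows from Lemma 4.4, as $L_r=\Theta(\log^{(r)}N)$ for fixed $r$.

For part 3, apply Lemma 4.3 to all targets, and offer the items $x\in X$ at prices $t_x$. Now $A_i=E_f$. So the proof of Lemma 4.2 applies to every clean target, without a condition on the rivals' costs. □

## 5 Partition Matroid

A *list follower* has a list of items and buys the first available one in the order of Sect. 2. He is a partition matroid with two blocks, of capacities 1 and 0, as in the NP-hardness proof of [5]. We prove our lower bounds for list followers and transfer them to other matroids.

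**Theorem 5.1.**

1. *Let $\kappa\ge2$, and let $M$ be a matroid with a cocircuit of at least $\kappa+1$ elements. For some $\gamma>0$, it is NP-hard to approximate* LIMITED STACKELBERG PRICING *within $\gamma\log N/\log^{(\kappa)}N$, even if every follower is a copy of $M$.*
2. *Let $\mathcal C$ be a class of matroids. Suppose that, given $s$, one can construct in time polynomial in $s$ a member of $\mathcal C$ and a cocircuit of it with at least $s$ elements. For some $\gamma>0$, it is NP-hard to approximate the problem with followers from $\mathcal C$ within $\gamma\log N$.*

Part 2 applies to partition, laminar and graphic matroids, as each class contains the matroid of $s$ parallel elements.

Every list below has one fallback item and at most one priceable item. All its fixed-cost items have positive cost.

**Lemma 5.1.** *Such a list follower can be replaced by a copy of any matroid that has a cocircuit $C$ at least as large as his list.*

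*Proof.* Identify the list with a subset of $C$. All other elements become new private items with unlimited supply. Those in $C$ cost more than the fallback item, and those outside $C$ cost 0. The fallback item and a basis of the complement of $C$ form a fallback.

The follower buys the first available item $e$ of $C$, which is on the list. Every later available item of $C$ has positive weight. It is therefore preceded by $e$ and by the complement of $C$, and these span the matroid. So he buys no other item of $C$. □

Our instance has $k$ price levels, each worth about the same revenue $T$. The prices on a level encode choices of literals in a formula. If many items of the level are sold and their choices conflict, then competitors keep stock that undercuts the leader on higher levels. We test for conflicts at $\rho$ scales, and each scale uses one place on the lists.

**The Formula and the Parameters.** Consider formulas with three literals per clause. It is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $9/10$ of the clauses [13]. We call the latter *far from satisfiable*. By repeating all clauses equally often, we may assume that their number $m$ is a large square.

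Let $d_1=\lceil\log m\rceil$ and $d_{r+1}=\lceil\log d_r\rceil$ for $r<\rho$. Here $\rho\ge1$ is any number with $d_\rho\ge2$, to be chosen at the end. Set $d_{\rho+1}=1$. Since $d_1>\dots>d_\rho\ge2$, we have $\sum_{r\le\rho}d_r^{-2}<1$. For $r\in[\rho]$, define
$$h_r=60\lceil\log d_r\rceil,\qquad Q_r=2h_r3^{h_r}d_r^3,\qquad R=d_\rho^{400},\qquad k=\lfloor d_1/\log R\rfloor .$$
We have $h_r\le120\log d_r$, and so $Q_r\le8^{h_r}d_r^3\le d_r^{363}$. Therefore
$$R^{d_{r+1}}\ge d_r^{400}\ge8Q_rd_r^3.\tag{2}$$
For $r<\rho$, the first inequality holds because $R\ge2^{400}$.

We use two facts about expanders [14, Sects. 3 and 8]. First, for some constant $\Delta$ and every square $m$, one can construct in polynomial time a $\Delta$-regular multigraph on $m$ vertices whose nontrivial eigenvalues are at most $\Delta/20$ in absolute value. A power of the Margulis graph will do. Second, a uniformly random walk with $h$ vertices in this graph stays inside a given set of density $\theta$ with probability at most $(\theta+1/20)^{h-1}$.

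Take the clauses as the vertices, and let $U$ be the set of all $m\Delta^{h_1-1}$ walks with $h_1$ vertices.

**Lemma 5.2.** *Let the formula be far from satisfiable, and fix an assignment and $r\in[\rho]$. At most $|U|/(2d_r^3)$ walks have all of their first $h_r$ clauses satisfied.*

*Proof.* As $(19/20)^{14}<1/2$, the fraction of such walks is at most $(19/20)^{h_r-1}\le d_r^{-4}\le1/(2d_r^3)$. □

For each *level* $j\in[k]$, put
$$t_j=R^j,\qquad B_j=R^{k-j}\prod_{r=1}^{\rho}Q_r,\qquad T=|U|B_jt_j .$$
The number $T$ does not depend on $j$. Fallback items are private and cost $8t_k$ unless stated otherwise.

**Registers.** Let $e,e'$ be fixed-cost items with $c(e)<c(e')<8t_k$. A *move of size $q$* from $e$ to $e'$ consists of $q$ consecutive followers who list $e$, $e'$ and a fallback item.

A *register* is an item whose supply equals the total size of the moves into it. No other follower lists it until these moves are complete. If $e$ has stock $s$ before a move, then $\min\{s,q\}$ of the followers buy $e$, and the others buy $e'$. Thus the move takes $\min\{s,q\}$ copies from $e$ and leaves the same number of copies of $e'$ unsold. After all incoming moves, the stock of a register is the sum of the amounts moved into it.

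A *discard* is one follower who lists a register and a fallback item. It lowers the stock by one if the stock is positive.

**The Customers.** Level $j$ has a priceable item $x_{j,u}$ for every walk $u\in U$. For each $r\in[\rho]$ with $j>d_{r+1}$, it also has a register $z_{j,r}$, called a *blocker*, of cost
$$c(z_{j,r})=7t_{j-d_{r+1}}\le7t_jd_r^{-400}<t_j.\tag{3}$$

For a word $\sigma\in\{0,1,2\}^h$, let $\bar\sigma$ be its value as a ternary number, most significant digit first. On level $j$, define
$$I_\sigma=\bigl(t_j(1+\bar\sigma3^{-h}),\ t_j(1+(\bar\sigma+1)3^{-h})\bigr],$$
with the left end replaced by $-\infty$ if $\bar\sigma=0$. For each $h$, these intervals partition $(-\infty,2t_j]$. If $\sigma'$ is a prefix of $\sigma$, then $I_\sigma\subseteq I_{\sigma'}$.

Number the literals of each clause $0,1,2$, and fix $x=x_{j,u}$. For every *scale* $r\in[\rho]$, *position* $g\in[h_r]$ and word $\sigma\in\{0,1,2\}^{h_r}$, the item $x$ has $B_j/Q_r$ *probes*. The interval of such a probe is $I_\sigma$. Its literal is literal number $\sigma_g$ of the $g$-th clause of $u$.

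The *customers* of $x$ are the following followers.

- There are $B_j$ *bulk customers*. Each lists $x$, all blockers of level $j$, and a fallback item of cost $2t_j$.
- Each probe of scale $r$ has an *upper reader* and a *lower reader*. Each lists $x$, the blockers $z_{j,s}$ with $s<r$, a fallback item, and his own *marker*, a new item with supply 1. The upper reader's marker costs the right end of the probe's interval. The lower reader's marker costs $2t_j$.

The bulk customers arrive first, then the upper readers, and then the lower readers in nondecreasing order of the left ends of their intervals.

All these lists have at most $\rho+2$ items. The item $x$ has exactly $B_j/d_r^3$ readers of scale $r$, and so at most $2B_j$ customers.

Let $P_j$ be the number of probes of $x$. Every number in $(-\infty,2t_j]$ lies in the intervals of exactly $G_j=\sum_rh_rB_j/Q_r$ of them. We set
$$b(x)=B_j+P_j+G_j.$$

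Call $x$ *active* if $p(x)\le2t_j$. Every customer has an available item of cost at most $2t_j$, so only active items are sold. A probe *fires* if neither of its readers buys his marker.

**Lemma 5.3.** *Let $x=x_{j,u}$ be active. Every probe of $x$ whose interval contains $p(x)$ fires. If no blocker of level $j$ is available, then no other probe of $x$ fires, and all bulk customers of $x$ buy $x$.*

*Proof.* Since $b(x)\ge B_j+P_j$, the item $x$ is available to all bulk customers and upper readers. An upper reader whose right end is at least $p(x)$ leaves his marker unsold. Let $q$ be the number of other upper readers. These do not buy $x$, so at least
$$b(x)-B_j-(P_j-q)=q+G_j$$
copies remain for the lower readers.

Exactly $q+G_j$ probes have a left end less than $p(x)$. Their lower readers come first, find $x$ available, and leave their markers unsold. This proves the first claim.

Now suppose that no blocker is available. All bulk customers buy $x$. An upper reader buys $x$ if his right end is at least $p(x)$, and his marker otherwise. So exactly $q+G_j$ copies remain. They go to the lower readers whose left end is less than $p(x)$, and the other lower readers buy their markers. □

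**The Tests.** The levels arrive in increasing order. After all customers of level $j$, we perform the following steps for each scale $r$. Steps 1–4 use new registers.

1. For each probe of level $j$ and scale $r$, take a register of cost $3t_j$. Make a move of size 1 into it from each of the two markers, and then discard. Its stock is now 1 if the probe fired, and 0 otherwise.
2. For each literal $\lambda$, take a register of cost $4t_j$. Make a move of size 1 into it from each register of Step 1 whose probe has literal $\lambda$. Its stock is now the number $\nu(\lambda)$ of these probes that fired.
3. For each variable $v$, repeat the following $|U|B_j$ times. Take a register of cost $5t_j$, make a move of size 1 into it from each of the registers of $v$ and $\neg v$, and discard. Since $\nu(\lambda)\le|U|B_j$, exactly $\min\{\nu(v),\nu(\neg v)\}$ of these registers end with stock 1. The others end with stock 0.
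4. Make a move of size 1 from every register of Step 3 into an *output* register of cost $6t_j$. Its stock becomes
$$o_{j,r}=\sum_v\min\{\nu(v),\nu(\neg v)\}.$$
5. For each level $j'\ge j+d_{r+1}$, make a move of size $2|U|B_{j'}$ from the output register to the blocker $z_{j',r}$.

Costs increase along every move, as $6t_j<7t_{j'-d_{r+1}}$ in Step 5. All moves into a blocker precede the customers of its level. The lists used in the tests have at most $3\le\rho+2$ items.

**Lemma 5.4.** *If the formula is satisfiable, then $\operatorname{rev}^*\ge kT$.*

*Proof.* Fix a satisfying assignment. For each walk $u$, choose a word $\sigma(u)\in\{0,1,2\}^{h_1}$ that selects a true literal in each of its clauses. Price $x_{j,u}$ at the right end of $I_{\sigma(u)}$ on level $j$. The interval of a probe contains this price only if its word is a prefix of $\sigma(u)$. In that case its literal is true.

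We show by induction on $j$ that all outputs are zero. If this holds below level $j$, then the blockers of level $j$ have stock zero when its customers arrive. By Lemma 5.3, only probes with true literals fire. Hence $o_{j,r}=0$ for all $r$.

By Lemma 5.3 again, all $|U|B_j$ bulk customers of level $j$ buy from the leader, and each pays at least $t_j$. □

Given prices $p$, call a level *$r$-dense* if at least $|U|/d_r^3$ of its priceable items are active.

**Lemma 5.5.** *Let the formula be far from satisfiable, and let level $j$ be $r$-dense. For every level $j'\ge j+d_{r+1}$, the blocker $z_{j',r}$ is available to all customers of level $j'$.*

*Proof.* Consider the test of level $j$ and scale $r$. Set $v$ to true if $\nu(v)\ge\nu(\neg v)$, and to false otherwise. Then $o_{j,r}$ is the sum of $\nu(\lambda)$ over all false literals $\lambda$.

By Lemma 5.2, there are at least $|U|/(2d_r^3)$ walks $u$ such that $x_{j,u}$ is active and $u$ has a false clause at some position $g\le h_r$. For each of them, Lemma 5.3 gives $B_j/Q_r$ firing probes of scale $r$ and position $g$. Their literals are false. By (2),
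$$o_{j,r}\ge\frac{|U|B_j}{2Q_rd_r^3}\ge4|U|B_jR^{-d_{r+1}}\ge\sum_{j'\ge j+d_{r+1}}2|U|B_{j'} .$$
So every move in Step 5 transfers its full size. The stock of $z_{j',r}$ is then at least $2|U|B_{j'}$, which bounds the number of customers of level $j'$. □

**Lemma 5.6.** *If the formula is far from satisfiable, then $\operatorname{rev}(p)<10T$ for every $p$.*

*Proof.* We define sets of levels $W_1\supseteq\dots\supseteq W_{\rho+1}$, starting with $W_1=[k]$. If $W_r$ has no $r$-dense level, let $W_{r+1}=\emptyset$. Otherwise, let $j$ be its first $r$-dense level and put
$$W_{r+1}=W_r\cap\{j,\dots,j+d_{r+1}-1\}.$$
Then $|W_r|\le d_r$ for all $r\le\rho+1$.

Consider a level $j\in W_r\setminus W_{r+1}$. We claim that its customers, apart from the readers of scale at most $r$, pay the leader at most $4T/d_r^3$ in total. If the level is not $r$-dense, this holds because each active item earns at most $2B_j\cdot2t_j$. Otherwise, it lies at least $d_{r+1}$ above the first $r$-dense level of $W_r$. The customers in question all list $z_{j,r}$, which is available by Lemma 5.5. By (3), they pay at most $14Td_r^{-400}\le4T/d_r^3$.

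Every reader of scale $s$ who was left out belongs to a level in $W_s$. On one level, the readers of scale $s$ pay at most $|U|(B_j/d_s^3)\cdot2t_j=2T/d_s^3$. Finally, $W_{\rho+1}$ has at most one level, and that level earns at most $4T$. Altogether,
$$\operatorname{rev}(p)\le4T+\sum_{r=1}^{\rho}d_r\cdot\frac{4T+2T}{d_r^3}<10T.\qquad\square$$

*Proof of Theorem 5.1.* We have $|U|=m(\log m)^{O(1)}$ and $R^k\le2^{d_1}\le2m$. Also $\rho=O(\log\log m)$, so $\prod_rQ_r\le d_1^{363\rho}=m^{o(1)}$. Hence the instance can be built in polynomial time, and $m\le N\le m^{O(1)}$. By Lemmas 5.4 and 5.6, approximation within $k/10$ is NP-hard.

For part 1, take $\rho=\kappa-1$, which is allowed for large $m$. Then $\log R=\Theta(\log^{(\kappa)}m)$, so $k=\Theta(\log N/\log^{(\kappa)}N)$. All lists have at most $\kappa+1$ items.

For part 2, take $\rho$ as large as possible. Then $d_\rho=2$, so $k=\lfloor d_1/400\rfloor=\Theta(\log N)$. A member of $\mathcal C$ with a cocircuit of at least $\rho+2$ elements can be constructed in polynomial time.

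In both cases, Lemma 5.1 replaces the list followers without changing $N$ or the revenue. □

## 6 Non-matroid Followers

With unlimited supply, a logarithmic ratio is possible for arbitrary followers whose own problem can be solved in polynomial time [3, 7]. With limited supply, this fails for every non-matroid unless P = NP.

**Theorem 6.1.** *Let $\mathcal S$ be a nonempty clutter that is not the set of bases of a matroid, and let $a$ be a positive integer. It is NP-hard to approximate* LIMITED STACKELBERG PRICING *within $2^{N^a}$, even if every follower is a copy of $\mathcal S$.*

The following property of non-matroids goes back to [12]; see also [11]. We prove the form that we need.

**Lemma 6.1.** *There are $X,Y\in\mathcal S$ and distinct elements $e_0,e_1,e_2$ with the following properties. One of $X,Y$ meets $\{e_0,e_1,e_2\}$ in $\{e_0\}$, and the other in $\{e_1,e_2\}$. Every member of $\mathcal S$ inside $X\cup Y$ contains $e_0$ or both of $e_1,e_2$.*

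*Proof.* The basis exchange axiom fails. So there are $X,Y\in\mathcal S$ and $e\in X\setminus Y$ with $X-e+f\notin\mathcal S$ for all $f\in Y\setminus X$. For this $X$ and $e$, choose such a set $Y$ with $|Y\setminus X|$ minimum. By minimality, every member inside $X\cup Y$ that avoids $e$ contains $Y\setminus X$. This set is nonempty, as $\mathcal S$ is a clutter.

If $|Y\setminus X|\ge2$, take $e_0=e$ and distinct $e_1,e_2\in Y\setminus X$.

Otherwise $Y\setminus X=\{f\}$, and $Y$ is a proper subset of $X-e+f$. So there is an element $e'\ne e$ in $X\setminus Y$. The only member inside $X\cup Y$ that avoids $f$ is $X$. Take $e_0=f$, $e_1=e$ and $e_2=e'$. □

*Proof of Theorem 6.1.* For items $y,y'$ and a number $w>0$, we define a follower $\langle y,y';w\rangle$ as a copy of $\mathcal S$. We identify $e_1,e_2$ with $y,y'$. All other elements are private items with unlimited supply. Among them, $e_0$ costs $w$, the others in $X\cup Y$ cost 0, and the rest cost $w+1$.

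By Lemma 6.1, this follower has a fallback of weight $w$. He buys both $y$ and $y'$ if they are available and their total weight is less than $w$. By optimism, he also buys them at total weight $w$ if one of them has a positive price. If one of them is unavailable, or their total weight exceeds $w$, then $e_0$ is the only item of positive weight that he buys.

We reduce from 3-SAT with $m$ clauses. There is a priceable item $x_v$ for each variable $v$, and one more priceable item $x^*$, all with unlimited supply. There are fixed-cost items $y^*$, $y_C$ for each clause $C$, and $y_{C,v}$ for each negative literal $\neg v$ of $C$. Each has cost 1 and supply 1.

For each clause $C$ in turn, the following followers arrive:

- $\langle x_v,y_C;3\rangle$ for each positive literal $v$ of $C$;
- $\langle x_v,y_{C,v};3\rangle$ and then $\langle y_{C,v},y_C;3\rangle$ for each negative literal $\neg v$ of $C$;
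- finally, $\langle y_C,y^*;3\rangle$.

The last follower of the instance is $\langle x^*,y^*;W+1\rangle$, where $W=7m\cdot2^{N^a}$. The number $N$ does not depend on $W$, so $W$ is well defined and has polynomially many bits.

Given $p$, call $v$ true if $p(x_v)\le2$. The item $y_C$ survives the followers of its literals exactly if $C$ is false. So $y^*$ is available to the last follower exactly if all clauses are true.

If the formula is satisfiable, the leader encodes a satisfying assignment and sells $x^*$ at price $W$. Otherwise, the last follower never pays her anything, and the other followers pay at most $6m$ in total. The ratio of these revenues exceeds $2^{N^a}$. □

## 7 Conclusion and Future Work

For limited supply and a fixed order, two properties of the followers determine how well the leader's problem can be approximated. The first is whether their feasible sets are matroid bases. The second is the size of the largest cocircuit, where each additional element adds one iteration to the logarithm in the denominator of the threshold.

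Our lower bounds use many followers, placed on different subsets of the items. They do not cover a constant number of followers, or the uniform matroids of [5] in which every follower ranges over all items. They also depend on a carefully chosen queue. It would be interesting to know whether the hierarchy persists when the followers arrive in random order.
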